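# A Finite Lifetime for Balance with Bounded Weights under Multiplicative Inhibitory Plasticity and Mixed Correlated Input

Claude

*Autonomous unpublished manuscript*

## Abstract

Homeostatic plasticity of inhibitory synapses is a leading explanation of excitatory–inhibitory balance. Akil, Rosenbaum and Josić found that a multiplicative spike-timing dependent rule, acting between interneurons, supports a stable balanced state even when the input is correlated. Can this state be maintained when interneurons receive different mixtures of correlated signals? We prove that with bounded weights it cannot. We assume a large, dense random network, uniform initial weights, slow learning, and rates bounded above and below. The neuron model is arbitrary. Suppose that the time courses of the cells' drives are spread, without clustering, over a range $\kappa$. Then the total time spent in balance, with no weight above $W$ times its initial value, is at most $CW^4/\kappa^2$ learning times. This bound does not depend on network size, and an exact solution of the mean-field equations shows that its dependence on $\kappa$ is optimal. The lifetime remains finite when only the mean-square weight is bounded, and this moment is critical. Keeping the relative imbalance below $\varepsilon$ indefinitely requires a mean-square weight of order $\log\log(1/\varepsilon)$ at least. We construct mean-field networks that attain this order while all lower moments stay bounded.

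## 1. Introduction

In balanced networks, synaptic weights are of order $1/\sqrt N$, and excitatory and inhibitory currents of order $\sqrt N$ cancel [1,2]. The cancellation extends to fluctuations shared across the population, so such networks can also operate in a correlated state [3]. Structural heterogeneity can destroy balance [4,5], but homeostatic inhibitory plasticity can restore it [5–7].

Akil, Rosenbaum and Josić [8] developed a mean-field theory of spike-timing dependent plasticity (STDP) in the correlated state. They used a multiplicative version of the rule of Vogels et al. [6], which keeps weights from changing sign. When this rule also acts between interneurons, their theory predicts a stable balanced state, in agreement with simulations. Correlations affect the weights only mildly, and the authors suggest that the theory extends to many subpopulations and input sources.

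Here we establish a limit on such extensions. The interneurons in [8] all receive statistically identical input. We let them draw on two or more correlated sources in different proportions. Under the assumptions of Section 2, a large network can then remain balanced with bounded weights only for a finite time, however weak the correlations or the heterogeneity. The proof applies to individual trajectories, so it excludes cycles and chaotic weight dynamics as well as fixed points. We also identify the moment of the weight distribution at which the result begins to fail.

The closest earlier obstructions are of a different kind. Pyle and Rosenbaum [4] and Landau et al. [5] showed that certain fixed architectures cannot be balanced. Baker, Zhu and Rosenbaum [9] showed that every fixed architecture admits stimuli that break balance. Zhu and Rosenbaum [10] found that homeostatic plasticity in unstructured networks does not hold rates at their targets under time-varying stimuli. In our setting the weights can adapt to the input, and balance can be reached. The obstruction is that the activity needed to keep it changes the weights irreversibly.

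## 2. Materials and Methods

### 2.1 Network model and plasticity rule

We follow the $N$ interneurons of a network. Cell $k$ projects to cell $j\ne k$, written $A_{jk}=1$, independently with a fixed probability $p>0$. There is an absolute constant $C_0$ such that, with probability tending to one,

$$\|A-p\mathbf 1\mathbf 1^T\|\le C_0\sqrt N \tag{1}$$

in operator norm [11, Theorem 4.4.5]. We assume Eq. (1) throughout and use no other property of the graph. The neuron model, the excitatory population and the external input are left unspecified.

Each spike train $S_j$ drives an eligibility trace, $dx_j/dt'=-x_j/\tau+S_j$, where $t'$ is physical time. All synapses between interneurons start at the same weight $J_0<0$, of order $1/\sqrt N$. With $w_{jk}=J_{jk}/J_0$, the rule of [8] reads

$$\frac{d\log w_{jk}}{dt'}=\frac{\eta}{|J_0|}\big[(x_j-\alpha)S_k+x_kS_j\big]. \tag{2}$$

As in [8], distinct cells do not spike at exactly the same time.

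### 2.2 Dynamics of individual weights

Let $v_j=2x_j/\alpha\ge0$, so that $v_j$ has mean one at the target rate $\alpha/(2\tau)$. We use $S_k=dx_k/dt'+x_k/\tau$ and

$$\frac{d(x_jx_k)}{dt'}=x_jS_k+x_kS_j-\frac{2}{\tau}x_jx_k .$$

Set $\lambda=\eta\alpha^2/(4|J_0|)$, and measure time in learning times, $t=2\lambda t'/\tau$. Eq. (2) then integrates exactly to

$$w_{jk}(t)=\exp\Big(\int_0^t(v_j-1)v_k\,ds+\xi_{jk}(t)\Big),\qquad \xi_{jk}=\lambda\big[(v_j-2)v_k\big]_0^t . \tag{3}$$

Such exponential forms are familiar from multiplicative learning algorithms [12].

We divide time into windows $[n\varepsilon,(n+1)\varepsilon)$, and write $\langle\cdot\rangle$ for the average over a window. Our standing assumption is that, for a fixed $B\ge1$,

$$\langle v_j^2\rangle\le B^2\ \text{ for all cells and windows},\qquad |\xi_{jk}|\le\varepsilon . \tag{4}$$

Both conditions hold if the cells have a refractory period and $\lambda$ is small enough. The theorems below apply to any nonnegative functions $v_j$ and weights that satisfy Eqs. (3,4).

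### 2.3 Balance under mixed input

We measure currents after low-pass filtering on the timescale of the traces, neglecting the change of the weights within the filter. The unit is the inhibition that a cell would receive from the initial weights at the target rate, which is of order $\sqrt N$. The inhibition of cell $j$ is then

$$U_j=\frac1{pN}\sum_kA_{jk}w_{jk}v_k .$$

Let $h_j$ denote its total excitatory drive. In the classical balanced state, $h_j-U_j=\mathcal O(N^{-1/2})$. We measure the size of the weights by

$$W_\nu=\Big(\frac1{pN^2}\sum_{j,k}A_{jk}w_{jk}^\nu\Big)^{1/\nu},\qquad W_\infty=\max_{A_{jk}=1}w_{jk}.$$

**Definition.** Fix $W\ge1$ and $0<\kappa\le1$. A window is *balanced of order $\nu$* if the following hold.

1. All but $N/\log N$ cells satisfy $\langle v_j\rangle\ge1/B$, $\ 1/B\le\langle h_j\rangle\le B$, and $\langle(h_j-U_j)^2\rangle\le\varepsilon^2$.
2. $W_\nu\le W$ at the start of the window.
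3. The drive is *mixed*: there is a real or complex function $\varphi$ on the window, with $\langle|\varphi|^2\rangle\le1$, for which the numbers $\gamma_j=\langle h_j\varphi\rangle/\langle h_j\rangle$ of these cells do not cluster. That is, a disc of radius $r$ contains at most $1+rN/\kappa$ of them, for every $r>0$.

The *lifetime of order $\nu$* up to time $T$ is the total length of such windows in $[0,T]$. They need not be consecutive.

Condition 1 allows a fixed relative imbalance, and so asks much less than classical balance. Condition 3 requires both correlation and heterogeneity. If the drives are constant in time, or share a single time course, then all $\gamma_j$ coincide. Our results therefore do not conflict with [5] or with the simulations in [8].

### 2.4 Mean-field equations

For the examples we label cells by $x$ in a probability space, and let activity depend on $t$ and on a fast periodic phase $\psi$. Averaging over $\psi$ gives mean-field equations of the type used in [8], for a continuum of subpopulations:

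$$\partial_t\log w(x,x')=\langle(v_x-1)v_{x'}\rangle,\qquad h_x=\int w(x,x')v_{x'}\,dx',\qquad w|_{t=0}=1 . \tag{5}$$

Here $v_x$ represents a rate. The solutions constructed below yield networks covered by Eqs. (3,4). Take $N$ evenly spaced labels, let $\psi$ complete many periods in each window, and define the weights by Eq. (3) with $\xi=0$. On any finite time interval, weights and inhibition approach their mean-field values as $N$ and the frequency grow. For the inhibition this holds outside a bounded number of cells, by Eq. (A1) below.

## 3. Results

We first bound the lifetime of a balanced state with bounded weights. We then solve a ring network exactly, and find that it lives as long as the bound allows, apart from a factor depending on $W$. Finally, we weaken the bound on the weights to a moment condition. Throughout, $c$ and $C$ are positive constants that depend only on $B$.

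### 3.1 Balance with bounded weights has a finite lifetime

**Theorem 1.** *Assume Eqs. (1,3,4), and let $\varepsilon\le c\kappa/W$. For each $T$ and all sufficiently large $N$, the lifetime of order $\infty$ up to time $T$ is at most*

$$C\,W^4/\kappa^2 .$$

*The threshold on $N$ depends on $T,p,B,W,\kappa,\varepsilon$, but not on the activity or the drive.*

The proof is in Appendices A–C. To see the mechanism, set $\xi=0$ and extend Eq. (3) to all pairs of cells. Then

$$w_{jk}w_{kj}=w_{jj}w_{kk}\exp\Big(-\int_0^t(v_j-v_k)^2ds\Big).$$

Differences in activity thus accumulate, and count permanently against reciprocal inhibition. The cells that have fired least must rely on reciprocal inhibition, since $w_{jk}/w_{kj}=\exp\int_0^t(v_j-v_k)\,ds$. To cancel their different drives, they must also differ in activity. Each balanced window therefore uses up part of a finite supply of similar pairs. The main technical difficulty is that $w_{jj}$ is not a synapse, and contains private variability that no hypothesis controls.

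**Two correlated sources suffice.** Take two independent external pools with equal rates, each with pairwise correlation $c_{\rm x}>0$. Let cell $j$ draw a fraction $(1+\Delta y_j)/2$ of its external input from the first pool, where $y_j=2j/N-1$. If the excitatory synapses onto interneurons are static and uniform, the drive at large $N$ is

$$h_j=h_0+y_jh_1 .$$

Here $h_0$ includes all recurrent excitation, and $h_1$ is proportional to $\Delta$ times the difference between the pools. The finite-size remainder can be counted as imbalance.

Let $s$ be the standard deviation of $h_1$ in a window. Suppose that $\langle h_0^2\rangle\le B^2$, $\ 1/B\le\langle h_j\rangle\le B$, and $|\langle h_1\rangle|\le s/(2B^2)$. With $\varphi=(h_1-\langle h_1\rangle)/s$,

$$\frac{d\gamma}{dy}=\frac{s\langle h_0\rangle-\langle h_1\rangle\langle h_0\varphi\rangle}{(\langle h_0\rangle+y\langle h_1\rangle)^2}\ge\frac{s}{2B^3}.$$

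Hence Condition 3 holds with $\kappa=\min\{1,s/(2B^3)\}$, whatever else the excitatory cells do. For stationary ergodic pools and slow learning, $\langle h_1\rangle\to0$ and $s^2\propto\Delta^2c_{\rm x}$. The bound in Theorem 1 is then of order $W^4/(\Delta^2c_{\rm x})$, although all cells have the same mean drive.

### 3.2 A ring network attains the dependence on the input

**Proposition 1.** *For $\kappa\le1/5$, Eqs. (5) have a solution that is exactly balanced, with mixed drive, for all $t\ge2$. Its largest weight is within constant factors of $(1+\kappa^2t)^{1/2}$. With $B=3$ and $W\ge C$, its lifetime of order $\infty$ is at least $cW^2/\kappa^2$ for large $T$.*

*Proof.* We label cells by an angle $\theta$, as in spatially extended balanced networks [13], and take

$$h_\theta=1+2\kappa\cos(\psi-\theta).$$

With $\varphi=e^{i\psi}$ we get $\gamma_\theta=\kappa e^{i\theta}$, so Condition 3 holds. Substitute

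$$v_\theta=m+2g\cos(\psi-\theta),\qquad w=e^{a+\beta\cos(\theta-\theta')} .$$

Let $I_0,I_1$ be the modified Bessel functions, and $R=I_0/I_1$. Eqs. (5) become

$$\dot a=m(m-1),\qquad\dot\beta=2g^2,\qquad e^aI_0(\beta)\,m=1,\qquad g=\kappa mR(\beta).$$

On $[0,2]$ we use a preparatory drive that produces $m=1$ and $g=1/2$. This gives $a=0$ and $\beta=1$ at $t=2$. From then on,

$$\dot\beta=2\kappa^2m^2R^2,\qquad \dot m=m^2\big(1-m-2\kappa^2mR\big),\qquad m(2)=1/I_0(1)\approx0.79 .$$

For $\beta\ge1$ we have $1\le R\le R(1)<9/4$. Hence $m$ stays in $[1/2,1]$, we have $0<v_\theta<2$, and $\kappa^2/2\le\dot\beta\le11\kappa^2$. The largest weight is $e^\beta/(mI_0(\beta))$, which is within constant factors of $\sqrt\beta$. ∎

The factor $\kappa^{-2}$ in Theorem 1 is therefore optimal. In this example weak correlations slow the growth of the weights, but do not limit it.

### 3.3 The mean-square weight is critical

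A bound on the largest weight could be violated by a few harmless synapses. The mean-square weight is a more robust quantity, and it sets the variance of the current produced by independent presynaptic spikes. We next show that bounding it is already enough.

**Theorem 2.** *Assume Eqs. (1,3,4), and let $2\le\nu<\infty$. There is a constant $a=a(B,\nu)$ with the following property. Put*

$$\Lambda=(2W/\kappa)^a\quad\text{if }\nu>2,\qquad\Lambda=(2/\kappa)^{\exp(aW^2)}\quad\text{if }\nu=2,$$

*and let $\varepsilon\le1/\Lambda$. For each $T$ and all sufficiently large $N$, uniformly in the activity and the drive, the lifetime of order $\nu$ up to time $T$ is at most $\Lambda/\varepsilon$.*

The proof is in Appendix D. At fixed $B$ and $\kappa$, and for small $\varepsilon$, an unlimited lifetime of order 2 thus requires $W^2\ge c'\log\log(1/\varepsilon)$, where $c'=c'(B,\kappa)>0$. Both this rate and the threshold $\nu=2$ are sharp.

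**Proposition 2.** *Let $B=3$, $\kappa=1/20$ and $0<\varepsilon<1/16$. There is a mean-field network, following the weight equation in (5), that satisfies Conditions 1 and 3 at all sufficiently late times. At these times,*

$$W_2^2\le C\log\log(1/\varepsilon),\qquad W_\nu\le C_\nu\quad\text{for }1\le\nu<2,$$

*where $C_\nu$ does not depend on $\varepsilon$.*

The construction is in Appendix E. It uses a chain of rapidly shrinking groups of cells. Each group mostly inhibits itself, and cancels the differences among its drives with weak inhibition from the next group.

## 4. Discussion

We have shown that the multiplicative rule between interneurons cannot keep a large network balanced under mixed input with bounded mean-square weights. Eventually the weights leave the balanced scaling, the currents cease to cancel, or the rates or mean drives leave their bounds. The theorems do not say which of these occurs. In the ring network it is the first.

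The result qualifies the conclusion of [8] that correlations have a mild effect. The covariance term in the weight equation is indeed small when $c_{\rm x}$ is small. Under mixed input, however, it acts on differences between synapses, and changes in rate cannot cancel it. Its size determines when the weights become large.

Several limitations remain. The optimal power of $W$ in Theorem 1 lies between 2 and 4, and we have not determined it. The bounds take $N\to\infty$ at fixed $T$, and are not numerical predictions for networks of a given size. The examples prescribe rates, and we do not claim that a particular spiking model realizes them. The drive in Proposition 2 is specially constructed, and two sources may force much faster growth of $W_2$.

The proofs also depend on Eq. (3). They do not cover the additive rule of [6], rules with weight decay or hard bounds, or plasticity confined to synapses onto excitatory cells. Indefinite balance under mixed input might be obtained by modifying the rule in one of these ways.

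## 5. Conclusion

Multiplicative homeostatic STDP between interneurons stores all past differences in their activity. In large random networks with uniform initial weights, slow learning and mixed correlated input, this gives a finite lifetime to any balanced state with bounded rates and bounded mean-square weight. The lifetime bound for uniformly bounded weights has the optimal dependence on the input, and no moment below the second gives such a limit.

## References

[1] C. van Vreeswijk and H. Sompolinsky, Neural Comput. 10, 1321 (1998).

[2] A. Renart et al., Science 327, 587 (2010).

[3] C. Baker, C. Ebsch, I. Lampl and R. Rosenbaum, Phys. Rev. E 99, 052414 (2019).

[4] R. Pyle and R. Rosenbaum, *Highly connected neurons spike less frequently in balanced networks*, arXiv:1601.04972.

[5] I. D. Landau, R. Egger, V. J. Dercksen, M. Oberlaender and H. Sompolinsky, Neuron 92, 1106 (2016).

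[6] T. P. Vogels, H. Sprekeler, F. Zenke, C. Clopath and W. Gerstner, Science 334, 1569 (2011).

[7] J. Pretel, V. Buendía, J. J. Torres and M. A. Muñoz, *From asynchronous states to Griffiths phases and back*, arXiv:2310.02369.

[8] A. E. Akil, R. Rosenbaum and K. Josić, *Synaptic plasticity in correlated balanced networks*, arXiv:2004.12453.

[9] C. Baker, V. Zhu and R. Rosenbaum, PLoS Comput. Biol. 16, e1008192 (2020).

[10] V. Zhu and R. Rosenbaum, J. Comput. Neurosci. 50, 357 (2022).

[11] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[12] J. Kivinen and M. K. Warmuth, Inform. Comput. 132, 1 (1997).

[13] R. Rosenbaum and B. Doiron, Phys. Rev. X 4, 021039 (2014).

[14] R. Eldan, *Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation*, Probab. Theory Relat. Fields 176, 737 (2020).

[15] T. Xie, D. J. Foster, Y. Bai, N. Jiang and S. M. Kakade, *The role of coverage in online reinforcement learning*, ICLR (2023).

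## Appendix A. Reduction to a completely connected network

We write $E$ for the average over all free cell indices, $E_k$ for the average over $k$, and $\|\cdot\|_\nu$ for the corresponding norms. Terms $o(1)$ vanish as $N\to\infty$ with all parameters fixed, uniformly in the activity and the drive. The constants $c,C$ do not depend on $\nu$.

For window $n$, and for all pairs of cells including $j=k$, define

$$G_{jk}=\int_0^{n\varepsilon}v_jv_k\,ds,\qquad M_k=\int_0^{n\varepsilon}v_k\,ds,\qquad u_{jk}=e^{G_{jk}-M_k}.$$

The matrix $G$ is positive semidefinite (PSD). In a balanced window we also set $m_j=\langle v_j\rangle$, $g_j=\langle v_j\varphi\rangle$ and $H_j=\langle h_j\rangle$.

**Lemma 1.** *Let $\varepsilon\le c$ and $2\le\nu<\infty$. Consider the balanced windows of order $\nu$, or of order $\infty$, in $[0,T]$. For large $N$ we can delete $o(N)$ cells so that, in each such window and for every remaining $j$:*

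*(a) $1/B\le m_j,H_j\le B$, $\ |g_j|\le B$, and $c\le E_ku_{jk}\le C$;*

*(b) $|H_j-E_ku_{jk}m_k|\le C\varepsilon$ and $|H_j\gamma_j-E_ku_{jk}g_k|\le C\varepsilon$;*

*(c) $\|u\|_\nu\le2W$;*

*(d) a disc of radius $r$ contains a fraction at most $2r/\kappa+o(1)$ of the $\gamma_k$.*

*All averages are over the remaining cells.*

*Proof.* By the Schur product theorem, the entrywise exponential $e^{\mu G}$ is PSD for every $\mu>0$. Thus $u_{jk}^\mu=a_j\cdot b_k$ for vectors whose norms are bounded in terms of $\mu,B,T$. If $|f_k|\le B$, Eq. (1) gives

$$E_j\Big|E_k\Big(\frac{A_{jk}}p-1\Big)u_{jk}^\mu f_k\Big|^2\le\max_j|a_j|^2\,\frac{C_0^2}{p^2N}\,E|f_kb_k|^2=\mathcal O(1/N). \tag{A1}$$

By Eqs. (3,4), $w_{jk}(t)=u_{jk}e^{\mathcal O(\varepsilon)}$ throughout the window. Hence $U_j=(1+\mathcal O(\varepsilon))U_j^0$, where $U^0_j=E_k(A_{jk}/p)u_{jk}v_k$.

For a cell satisfying Condition 1, it follows that $c\le\langle U_j^0\rangle\le C$. Since $u\le e^{B^2T}$, the exceptional cells contribute $o(1)$ to this average. The others have $1/B\le m_k\le B$, so $c\le E_k(A_{jk}/p)u_{jk}\le C$. Therefore $\langle(U^0_j)^2\rangle\le C$, and

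$$\langle(h_j-U_j^0)^2\rangle\le C\varepsilon^2 .$$

Testing against $1$ and $\varphi$ gives (a) and (b), with the factor $A_{jk}/p$ inside the averages. Eq. (A1) with $\mu=1$ and $f=1,m,g$, together with Chebyshev's inequality, removes this factor for all but $o(N)$ cells. Eq. (A1) with $\mu=\nu$ and $f=1$ gives $\|u\|_\nu\le e^\varepsilon W+o(1)$.

Finally, delete each cell that is exceptional in some window. There are at most $T/\varepsilon$ windows, so every average changes by $o(1)$. Part (d) follows from Condition 3. ∎

From now on we work with the remaining cells, and denote their number by $N$. In a balanced window let

$$z_j=(m_j,g_j)/\sqrt2\in\mathbb R^3,\qquad d_{jk}=|z_j-z_k|^2\le4B^2 .$$

In all other windows let $z=0$ and $d=0$. For real coefficients $a_j$, the Cauchy–Schwarz inequality gives $\langle(\sum a_jv_j)^2\rangle\ge|\sum a_jz_j|^2$. Thus, in every window,

$$\big(\langle v_jv_k\rangle-z_j\cdot z_k\big)_{j,k}\ \text{ is PSD}. \tag{A2}$$

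## Appendix B. Balance forces mutually inhibiting cells to differ

Fix a balanced window and a nonempty set $V$ of cells, omitting a fraction $\delta$. Let $\pi_j\propto e^{-M_j}\mathbf 1_V(j)$, with $E\pi=1$. With $\nu'=\nu/(\nu-1)$, define

$$P_{jk}=\pi_ju_{jk}\mathbf 1_V(k),\qquad q=\big(W\|\pi\|_{\nu'}\big)^{-\nu'}\le1 .$$

On $V\times V$ we have $P_{jk}\propto e^{G_{jk}-M_j-M_k}$. So $P$ is symmetric, and

$$P_{jk}=\sqrt{\pi_j\pi_k}\;S_{jk},\qquad S_{jk}=\sqrt{u_{jk}u_{kj}},\qquad\|S\|_\nu\le2W. \tag{B1}$$

**Lemma 2.** *There is $c_0=c_0(B)>0$ such that, if $\delta\le c_0\kappa^4q^5$ and $\varepsilon\le c_0\kappa q$, then $E[Pd]\ge c\kappa^2q^2$ for large $N$.*

*Proof.* Suppose that a set $\mathcal Y$ of pairs occupies a fraction at most $y\le q$ of each row. Hölder's inequality, first in $k$ and then in $j$, gives

$$E[\pi_ju_{jk}\mathbf 1_{\mathcal Y}]\le y^{1/\nu'}\|\pi\|_{\nu'}\|u\|_\nu\le2\sqrt{y/q}. \tag{B2}$$

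In particular,

$$\ell:=E[\pi_ju_{jk}\mathbf 1(k\notin V)]\le2\sqrt{c_0}\,\kappa^2q^2 .$$

For small $c_0$, Lemma 1(a) then gives $EP\ge c$.

Write $\mathcal E(f)=E[P_{jk}|f_j-f_k|^2]$. Apply Eq. (B2) and Lemma 1(d) to the pairs with $|\gamma_j-\gamma_k|\le c'\kappa q$. For a small constant $c'$, these pairs carry at most half of the mass of $P$. Hence

$$\mathcal E(\gamma)\ge c\kappa^2q^2 .$$

Now put $f=g/m$, so that $|f|\le B^2$. By Lemma 1(b),

$$H_j(\gamma_j-f_j)=E_k\big[u_{jk}m_k(f_k-f_j)\big]+\mathcal O(\varepsilon).$$

We square this, apply Cauchy–Schwarz, and average against $\pi$, obtaining

$$E\big[\pi|\gamma-f|^2\big]\le C\big(\mathcal E(f)+\ell+\varepsilon^2\big).$$

Since $P$ is symmetric and $E_kP_{jk}\le C\pi_j$,

$$\mathcal E(\gamma)\le3\mathcal E(f)+CE\big[\pi|\gamma-f|^2\big]\le C\big(\mathcal E(f)+\ell+\varepsilon^2\big).$$

For small $c_0$ this yields $\mathcal E(f)\ge c\kappa^2q^2$. The claim follows because $|f_j-f_k|^2\le Cd_{jk}$. ∎

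We next choose $V$ so that $q$ is not too small.

**Lemma 3.** *(a) If $\nu>2$ and $V$ contains all cells, then*

$$\|\pi\|_\nu\le(CW)^{(\nu-1)/(\nu-2)},\qquad q\ge(CW)^{-\nu/(\nu-2)} .$$

*(b) If $\nu=2$ and $N$ is large, there is a set $V$ with $\delta\le c_0\kappa^4q^5$ and $q\ge(2/\kappa)^{-\exp(CW^2)}$.*

*Proof.* (a) Symmetry of $P$ gives $c\pi_k\le\pi_kE_ju_{kj}=E_j\pi_ju_{jk}$. By the Minkowski and Hölder inequalities, $\|\pi\|_\nu\le CW\|\pi\|_{\nu'}$. Interpolation with $\|\pi\|_1=1$ gives $\|\pi\|_{\nu'}\le\|\pi\|_\nu^{1/(\nu-1)}$. Both bounds follow.

(b) Order the cells so that $M_1\le\dots\le M_N$. Let $\delta_i=\theta^{6^i}$, where $\theta=c_2\kappa^4W^{-10}$ and $c_2$ is small. Define the disjoint shells

$$\Sigma_i=\{k:\delta_{i+1}N<k\le\delta_iN\}.$$

The matrix $\tilde u=u+u^T$ has $\|\tilde u\|_2\le4W$. Given a small constant $c_1$, there is therefore an $i\le16W^2/c_1^2$ with $E[\tilde u_{kj}^2\mathbf 1_{\Sigma_i}(k)]\le c_1^2$. Put

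$$k_0=\lceil2\delta_{i+1}N\rceil,\qquad V=\{k>k_0\},\qquad a_k=\exp(-M_{\max(k,k_0)}).$$

We claim that $a_ku_{kj}\le a_j\tilde u_{kj}$ for all $j,k$. This is clear if $a_k\le a_j$. Otherwise $j>k_0$, and $a_ku_{kj}\le e^{-M_k}u_{kj}=a_ju_{jk}$.

Averaging over $j$ gives $ca_k\le(E_j\tilde u_{kj}^2)^{1/2}\|a\|_2$. For small $c_1$ we conclude that

$$E[a^2\mathbf 1_{\Sigma_i}]\le\|a\|_2^2/8 .$$

The cells below the shell have $a_k=a_{k_0}$, and at least as many cells in the shell have this same value. So the cells above the shell carry at least $3/4$ of $\|a\|_2^2$.

Let $a_*$ be the value of $a$ at the first cell above the shell. As $a$ is nonincreasing,

$$\tfrac34\|a\|_2^2\le a_*E[a\mathbf 1_V],\qquad E[a\mathbf 1_V]\ge a_*\delta_i/2 .$$

Since $\pi=a\mathbf 1_V/E[a\mathbf 1_V]$, we obtain $\|\pi\|_2^2\le3/\delta_i$, that is, $q\ge\delta_i/(3W^2)$. This gives the stated lower bound on $q$. Finally, for small $c_2$,

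$$\delta\le3\delta_i^6\le3\theta(3W^2q)^5\le c_0\kappa^4q^5 .\qquad∎$$

## Appendix C. Proof of Theorem 1

Superscripts now denote windows. Let

$$Z_j^n=(\sqrt\varepsilon\,z_j^{n'})_{n'<n},\qquad D^n_{jk}=|Z^n_j-Z^n_k|^2=\varepsilon\sum_{n'<n}d_{jk}^{n'} .$$

The vectors $Z^n_j$ lie in a ball of radius $B\sqrt T$, in dimension at most $3T/\varepsilon$. The cells can therefore be split into $\mathcal N=\mathcal N(B,T,\varepsilon)$ classes within which $D^n\le1$. Fix

$$\nu\ge4+\log(W/\kappa)+\log\mathcal N,$$

and apply Lemma 1 with this $\nu$.

In a balanced window, take $V$ to contain all cells. Lemma 3(a) gives $\|\pi\|_\nu\le CW$ and $q\ge c/W$. Lemma 2 then gives

$$E[Pd]\ge c\kappa^2/W^2 .$$

Next consider

$$\tilde S_{jk}=S_{jk}e^{D_{jk}/2}=\exp\big(G_{jk}-Z_j\cdot Z_k+\beta_j+\beta_k\big),\qquad\beta_j=\tfrac12(|Z_j|^2-M_j).$$

By Eq. (A2) and the Schur product theorem, the entrywise power $\tilde S^\nu$ is PSD. Write the all-ones vector as the sum of the class indicators, and apply Cauchy–Schwarz in this quadratic form:

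$$\sum_{j,k}\tilde S_{jk}^\nu\le\mathcal N\sum_{\text{classes }\mathcal C}\ \sum_{j,k\in\mathcal C}\tilde S^\nu_{jk}\le\mathcal Ne^{\nu/2}\sum_{j,k}S_{jk}^\nu .$$

Hence $\|\tilde S\|_\nu\le CW$. By Eq. (B1), $Pe^{D/2}=\sqrt{\pi_j\pi_k}\,\tilde S$, so $\|Pe^{D/2}\|_{\nu/2}\le CW^2$. Hölder's inequality and $d\le4B^2$ now give

$$c\kappa^2/W^2\le E[Pd]\le CW^2\big(E[e^{-D/2}d]\big)^{1-2/\nu}.$$

Since $\nu\ge4+\log(W/\kappa)$, it follows that $E[e^{-D/2}d]\ge c\kappa^2/W^4$.

The quantity $\Psi_n=E\,e^{-D^n/2}$ lies in $[0,1]$ and never increases. In a balanced window,

$$\Psi_n-\Psi_{n+1}=E\big[e^{-D^n/2}(1-e^{-\varepsilon d^n/2})\big]\ge c\,\varepsilon\kappa^2/W^4 .$$

Summing over these windows proves the theorem. ∎

## Appendix D. Proof of Theorem 2

In each balanced window choose $V$ by Lemma 3. Let $q_*$ be the lower bound on $q$ given there. If $a$ is large enough, then $\varepsilon\le c_0\kappa q_*$, and Lemma 2 gives

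$$E[P^nd^n]\ge\sigma:=c\kappa^2q_*^2, \tag{D1}$$

where we may take $\sigma\le1$. By Eq. (B1) and Hölder's inequality, $\|P\|_{4/3}\le2W\|\pi\|_2$. Hence $E[P^{4/3}]\le K$ in every balanced window, with

$$K=(CW)^{\frac43\cdot\frac{2\nu-3}{\nu-2}}\quad(\nu>2),\qquad K=Cq_*^{-2/3}\quad(\nu=2).$$

### D.1 Mutually inhibiting cells have had similar activity in the past

We claim that, for every balanced window $n$,

$$\sum_{n'<n}\big(E[P^nd^{n'}]\big)^2\le CK/\varepsilon^2 . \tag{D2}$$

We decompose $P=P^n$ by a Gaussian tilt, a device from stochastic localization [14]. Write $P_{jk}=b_jb_ke^{G_{jk}}$, with $b>0$ on $V$ and $b=0$ elsewhere. Let $Y$ be a centered Gaussian vector with covariance $G$, and denote expectation over $Y$ by $\mathbb E$. The variables $X_j=b_je^{Y_j-G_{jj}/2}$ satisfy $\mathbb E[X_jX_k]=P_{jk}$.

Let $\bar X=E_jX_j$, and let $\mu$ be the random probability measure on $V$ proportional to $X$. For any fixed matrix $F$,

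$$\mathbb E\Big[\bar X^2\iint F\,d\mu\,d\mu\Big]=E[PF]. \tag{D3}$$

Let $\Pi$ be double centering with respect to $\mu$. It is the orthogonal projection in $L^2(\mu\otimes\mu)$ that annihilates all matrices of the form $f_j+f'_k$. Thus $\Pi G=\Pi\log P$.

Also, $G=\varepsilon\sum_{n'<n}\Gamma^{n'}$, where $\Gamma^{n'}_{jk}$ is the average of $v_jv_k$ over window $n'$. The matrices $\Pi\Gamma^{n'}$ are PSD, and PSD matrices have nonnegative inner products in $L^2(\mu\otimes\mu)$. Therefore

$$\varepsilon^2\sum_{n'<n}\|\Pi\Gamma^{n'}\|^2_{L^2(\mu\otimes\mu)}\le\iint(\log P)^2d\mu\,d\mu .$$

By Eq. (A2), $\|\Pi\Gamma^{n'}\|$ is at least the Frobenius norm of the $3\times3$ covariance matrix of $z^{n'}$ under $\mu$. That matrix has trace $\frac12\iint d^{n'}d\mu\,d\mu$, so

$$\varepsilon^2\sum_{n'<n}\Big(\iint d^{n'}d\mu\,d\mu\Big)^2\le12\iint(\log P)^2d\mu\,d\mu .$$

Multiply by $\bar X^2$ and take expectations. Eq. (D3) and Cauchy–Schwarz give

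$$\varepsilon^2\sum_{n'<n}\big(E[Pd^{n'}]\big)^2\le12\,E[P]\,E[P\log^2P].$$

Since $EP\le C$ and $P\log^2P\le C(1+P^{4/3})$, Eq. (D2) follows.

### D.2 Counting balanced windows

Number the balanced windows $1,\dots,L$. By Eq. (D1), each $d^i$ is large on the pairs favored by $P^i$. By Eq. (D2), it is usually small on the pairs favored later. We show that this can happen only finitely often, adapting the burn-in argument of [15].

Let $H=(8B^2K/\sigma)^3$ and $Q^i=\min(P^i,H)$. Then

$$E[(P^i-Q^i)d^i]\le4B^2KH^{-1/3}=\sigma/2,$$

so $E[Q^id^i]\ge\sigma/2$.

Put $F^i=\sum_{l>i}Q^l$ and $\theta=L\sigma/(16B^2)$, and fix a pair of cells. The indices with $F^i\le\theta$ form a final segment, over which the sum of the $Q^i$ is at most $\theta+H$. For every other index, $Q^i\le HF^i/\theta$. Hence

$$\frac{L\sigma}2\le4B^2(\theta+H)+\frac H\theta\sum_{l}\sum_{i<l}E[P^ld^i]\le\frac{L\sigma}4+4B^2H+\frac{CH\sqrt{LK}}{\sigma\varepsilon}.$$

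The last step uses Eq. (D2) and Cauchy–Schwarz. It follows that $L\le CH^2K/(\sigma^4\varepsilon^2)$, and the lifetime satisfies

$$L\varepsilon\le CK^7\sigma^{-10}/\varepsilon .$$

By Lemma 3, $CK^7\sigma^{-10}\le\Lambda$ when $a$ is large enough. ∎

## Appendix E. Proof of Proposition 2

**Drive.** Divide the cells into $L\ge2$ groups. Group $i\ge2$ contains a fraction $q_i=2^{-2^i}$ of the cells, and group 1 contains the remaining fraction $q_1>0.9$. For $\psi\in[0,1)$ define the nested patterns

$$y_i(\psi)=\mathbf 1\big(\psi<\tfrac12+2^{-i}\big).$$

Then $(y_i-1)y_l=0$ for $l\ge i$, while $\langle(y_i-1)y_l\rangle<0$ for $l<i$.

The cells of group $i$ have evenly spaced labels $x\in(0,1]$, and receive the drive

$$h=(1-\rho)y_i+\rho\,y_{i+1},\qquad\rho=2^{i-1}q_ix .$$

The means $\langle h\rangle=\frac12+2^{-i}-q_ix/4$ lie in $[1/2,1]$, and are at least $1/(5N)$ apart for large $N$. With $\varphi=\mathbf 1(\psi\ge1/2)$ we get $\gamma=1-1/(2\langle h\rangle)$. These values are at least $1/(10N)$ apart, so Condition 3 holds with $\kappa=1/20$.

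**Weights.** Let each cell of group $i$ have activity $y_i$. If $i<L$, give it the weight $(1-\rho)/q_i$ from its own group and $\rho/q_{i+1}$ from group $i+1$. Give a cell of group $L$ the weight $1/q_L$ from its own group. Set all other weights to zero.

The groups $i<L$ are then exactly balanced, and the imbalance in group $L$ is at most $2^{L-1}q_L$. Since $q_{i+1}=q_i^2$ for $i\ge2$, we have, for $1\le\nu\le2$,

$$W_\nu^\nu\le\sum_{i=1}^Lq_i^{2-\nu}+16+\sum_{i\ge2}4^iq_i .$$

This is at most $L+C$ for $\nu=2$, and is bounded independently of $L$ for $\nu<2$. Choose the least $L$ with $2^Lq_L\le\varepsilon$. Then $L\le C\log\log(1/\varepsilon)$, and the imbalance is at most $\varepsilon/2$.

**Learning.** It remains to reach these weights from $w=1$. For a cell $j$ in group $i$, and for $l\ge i$, let $\omega_{jl}$ be the above weight from group $l$ plus a small constant $\delta'>0$. The patterns $y_i,\dots,y_L$ are linearly independent. There is thus a function $\zeta_j$ in their span with

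$$\langle\zeta_jy_l\rangle=\log\omega_{jl}\qquad\text{for all }l\ge i .$$

It vanishes wherever $y_i$ does, and is bounded uniformly in $j$.

During a preparatory period $[0,t_1]$, let $v_j=y_i+\zeta_j/t_1$, with the drive set equal to the inhibition. For large $t_1$ we have $0\le v_j\le2$. If cell $k$ is in group $l\ge i$, then $y_i-1$ vanishes on the support of $v_k$, and

$$\log w_{jk}(t_1)=t_1\langle(v_j-1)v_k\rangle=\log\omega_{jl}+\mathcal O(1/t_1).$$

If $l<i$, then $\log w_{jk}(t_1)\to-\infty$ as $t_1\to\infty$.

After $t_1$, let $v_j=y_i$ and apply the drive $h$. The weights with $l\ge i$ stay constant, and those with $l<i$ decrease. For small $\delta'$ and large $t_1$, the imbalance is therefore below $\varepsilon$, and the moment bounds hold, at all later times. ∎
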